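\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\title{The bipartite unconstrained 0-1 quadratic programming problem: Monge and higher order convex cost matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The bipartite unconstrained 0-1 quadratic programming problem (BQP01) is polynomially solvable when its cost matrix $Q$ is non-negative. It is also polynomially solvable when $q_{ij}=a_i+b_j$, that is, when the mixed first differences of $Q$ vanish. We show that these are the first cases of an infinite family. For any fixed $k$ and $l$, BQP01 with arbitrary linear terms can be solved in strongly polynomial time if differencing $Q$ $k$ times in the row index and $l$ times in the column index gives a non-negative matrix. A fixed number of rows and columns of that matrix may be exempted. This covers Monge matrices, matrices with monotone columns and matrices with convex columns. For Monge matrices, minimum cut computations suffice. At higher orders the underlying lattice structure is lost, and we prove instead that a family of linear programming relaxations gives the exact optimum. In contrast, BQP01 is NP-hard when monotone columns and convex columns may occur in the same matrix.
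\end{abstract}

\section{Introduction}

Let $Q=(q_{ij})$ be a rational $m\times n$ matrix with $2\le m\le n$, and let $c$ and $d$ be rational row vectors. The \emph{bipartite unconstrained 0-1 quadratic programming problem} (BQP01) is to
\begin{align*}
&\text{Maximize } f(x,y)=x^TQy+cx+dy\\
&\text{Subject to } x\in\{0,1\}^m,\ y\in\{0,1\}^n.
\end{align*}
We denote its optimal value by $f^*$. Maximizing $x^TQ'x+c'x$ over a single 0-1 vector is called QP01. BQP01 models the cut norm and rank one binary matrix approximation, and it is NP-hard even when all $q_{ij}=\pm1$~\cite{an,gv}.

Punnen, Sripratak and Karapetyan~\cite{psk} identified classes of matrices for which BQP01 is polynomially solvable whatever $c$ and $d$ are. One class consists of the matrices of fixed rank, and within it they gave faster algorithms for $q_{ij}=a_ib_j$ and $q_{ij}=a_i+b_j$. Another is defined by signs. They call a set of rows and columns a \emph{negative eliminator} if it contains every negative entry, and they solve BQP01 when $Q$ has a negative eliminator of size $O(\log n)$.

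These classes have a connection which has nothing to do with rank. Take the differences of consecutive rows of $Q$ and then the differences of consecutive columns. For $q_{ij}=a_i+b_j$ the result is zero, and for $q_{ij}=a_ib_j$ with $a$ and $b$ sorted it is non-negative. In both cases, therefore, a \emph{difference matrix} of $Q$ has an empty negative eliminator. This suggests the question studied here. Is BQP01 polynomially solvable whenever a difference matrix of $Q$ of some fixed order has a negative eliminator of fixed size?

The later generalizations of~\cite{psk} that we know of rest on low rank. Hlad\'ik, \v{C}ern\'y and Rada~\cite{hcr} solve box constrained quadratic programs of fixed rank, and Del Pia~\cite{dp} treats factorized binary polynomials. See~\cite{book} for a survey of solvable cases. Monge matrices, whose mixed first differences have one sign, are a classical source of solvable cases of other problems~\cite{bkr}. The closest results concern cut problems without linear terms~\cite{cdw,prw} and maximum cuts in line and tree metrics~\cite{kls}. Sign conditions on higher mixed differences go back to Popoviciu~\cite{pop}. We are not aware of earlier algorithms for BQP01 or QP01 under these conditions.

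We answer the question affirmatively for all orders. If the difference matrix of order $(k,l)$ has a negative eliminator of size $r$ and $h=\max\{k,l,1\}$, then BQP01 can be solved in $n^{O(h^2(r+1))}$ time (Theorem~\ref{main}). Nothing is assumed about the rank, the signs or the magnitudes of the entries of $Q$. We extend this to a class containing all the polynomial cases of~\cite{psk}, and to QP01 with a non-negative diagonal. We also show that orders cannot in general be mixed. Matrices with monotone columns are easy, and so are matrices with convex columns, but BQP01 is NP-hard if each column is only required to be one or the other (Theorem~\ref{hard}).

After a change of variables, the Monge case needs only the standard reduction of supermodular labelling problems to minimum cuts~\cite{ish,sf}. The main contribution is the case of higher order, where the feasible set in the new variables is not a sublattice. We replace the lattice operations by an exchange built from divided differences, in the spirit of the extremal theory of moments~\cite{ks}. The idea that a binary operation on solutions can prove a linear relaxation exact is familiar from valued constraint satisfaction~\cite{ktz}. Our operation does not act coordinatewise and does not preserve integrality. The latter does no harm because $f$ is affine in each variable.

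\section{Equivalent formulations}

Let $S$ be the matrix, of order $m$ or $n$ as required, which forms suffix sums: $(Sx)_i=\sum_{j\ge i}x_j$. For integers $k,l\ge0$ we use the \emph{cumulative variables}
\[
X=S^kx,\qquad Y=S^ly.
\]
We assume $k<m$ and $l<n$, since otherwise $m\le\max\{k,l\}$ and $x$ can be enumerated. With the convention that $X_i=0$ for $i>m$, the inverse transformation is
\begin{equation}\label{inv}
x_i=\sum_{a=0}^k(-1)^a\binom ka X_{i+a}.
\end{equation}
If $x$ is a 0-1 vector, then every $X_s$ is an integer between $0$ and $m^k$. The objective function becomes
\begin{equation}\label{obj}
f(x,y)=\sum_{s=1}^m\sum_{t=1}^n w_{st}X_sY_t+\bar cX+\bar dY,
\end{equation}
where $\bar c=cS^{-k}$, $\bar d=dS^{-l}$ and
\[
w_{st}=\sum_{a=0}^k\sum_{b=0}^l(-1)^{a+b}\binom ka\binom lb q_{s-a,t-b}.
\]
Here entries of $Q$ with an index below $1$ are taken to be zero. No such entry occurs if $s>k$ and $t>l$. We call
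\[
Q^{(k,l)}=(w_{st})_{s>k,\ t>l}
\]
the \emph{difference matrix of order $(k,l)$}, and say that $Q$ is \emph{$(k,l)$-convex} if $Q^{(k,l)}\ge0$. The first few classes are the following.

\begin{center}
\begin{tabular}{cll}
$(k,l)$ & condition & matrices\\ \hline
$(0,0)$ & $q_{ij}\ge0$ & non-negative\\
$(1,0)$ & $q_{ij}\ge q_{i-1,j}$ & non-decreasing columns\\
$(1,1)$ & $q_{ij}+q_{i-1,j-1}\ge q_{i-1,j}+q_{i,j-1}$ & inverse Monge\\
$(2,0)$ & $q_{ij}+q_{i-2,j}\ge2q_{i-1,j}$ & convex columns
\end{tabular}
\end{center}

More generally, $q_{ij}=g(i,j)$ is $(k,l)$-convex if $g(u,v)$ is smooth and $\partial^{k+l}g/\partial u^k\partial v^l\ge0$. These classes are not covered by~\cite{psk}. For example, the $n\times n$ matrix $q_{ij}=|i-j|-n/4$ has convex columns, rank at least $n-1$, and no negative eliminator of size less than $n$.

\begin{remark}\label{flip}
Replacing $y_j$ by $1-y_j$ negates column $j$ of $Q$ and otherwise changes only the linear and constant terms. Hence $Q^{(k,l)}\le0$ is as good as $Q^{(k,l)}\ge0$. When $l=0$, the sign may be chosen separately for each column.
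\end{remark}

Let $I\cup J$ be a negative eliminator of $Q^{(k,l)}$, with row set $I$ and column set $J$. Put $\bar I=I$ if $k=0$, and otherwise
\[
\bar I=\{s+a:\ s\in I\cup\{1\},\ 0\le a<k\}\cap\{1,\ldots,m\}.
\]
Define $\bar J$ from $J$ and $l$ in the same way. Then
\begin{equation}\label{sign}
w_{st}\ge0\quad\text{whenever } s\notin\bar I\text{ and }t\notin\bar J.
\end{equation}
For $\alpha\in\{0,\ldots,m^k\}^{\bar I}$ and $\beta\in\{0,\ldots,n^l\}^{\bar J}$, let
\begin{align*}
P(\alpha)&=\{x\in[0,1]^m: X_s=\alpha_s\text{ for } s\in\bar I\},\\
P'(\beta)&=\{y\in[0,1]^n: Y_t=\beta_t\text{ for } t\in\bar J\}.
\end{align*}
Every 0-1 solution belongs to one of the sets $P(\alpha)\times P'(\beta)$. On such a set, each product in (\ref{obj}) with a negative coefficient has a constant factor. Finally, since $f$ is affine in each variable,
\begin{equation}\label{box}
f(x,y)\le f^*\quad\text{for all }x\in[0,1]^m,\ y\in[0,1]^n.
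\end{equation}

\section{Polynomially solvable cases}

\subsection{Monge cost matrix}

We begin with order $(1,1)$, for which there is a combinatorial algorithm.

\begin{theorem}\label{monge}
If $Q$ is a Monge or inverse Monge matrix, then BQP01 can be solved by $(m+1)(n+1)$ minimum cut computations in networks with $O(n^2)$ nodes and $O(m^2n^2)$ arcs. If $\sum_ix_i$ and $\sum_jy_j$ are prescribed, one such computation suffices.
\end{theorem}

\begin{proof}
By Remark~\ref{flip} we may assume that $Q$ is $(1,1)$-convex. Fix $X_1=\sum_ix_i$ and $Y_1=\sum_jy_j$. For $1\le s,a\le m$ introduce a 0-1 variable $u_{sa}$ indicating that $X_s\ge a$, and set $u_{m+1,a}=u_{s,m+1}=0$. The conditions $0\le X_s-X_{s+1}\le1$ become
\[
u_{s,a+1}\le u_{s+1,a}\le u_{sa}.
\]
Conversely, these inequalities force each $u_{sa}$ to be the stated indicator for $X_s=\sum_au_{sa}$. The variables $u_{1a}$ are fixed by the value of $X_1$. Represent $Y$ in the same way.

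By (\ref{sign}), the objective (\ref{obj}) is now a quadratic function of $O(n^2)$ free 0-1 variables. It has $O(m^2n^2)$ products, all with non-negative coefficients. A constraint $u\le u'$ is imposed by adding $Muu'-Mu$ for a large $M$, which preserves this property. Such a function is maximized by one minimum cut computation~\cite{pr}. It remains to try all values of $X_1$ and $Y_1$.
\end{proof}

If row and column permutations can make a matrix Monge, they can be found in polynomial time~\cite{bkr}. So the orders need not be given. Examples are $q_{ij}=g(a_i+b_j)$ for any convex function $g$, and $q_{ij}=\max\{a_i+b_j,\ a'_i+b'_j\}$.

\subsection{Differences of fixed order}

Theorem~\ref{monge} works because, for $k=1$, the feasible vectors $X$ are closed under componentwise minimum and maximum. This fails for $k=2$. The vectors $(1,0,0,0,1,1,0)$ and $(0,1,1,0,0,0,1)$ have cumulative vectors $(12,9,7,5,3,1,0)$ and $(12,9,6,4,3,2,1)$, which agree in the first two positions. Their minimum is the cumulative vector of $(0,1,1,-1,1,1,0)$. We first develop a substitute for the two lattice operations.

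Let $k\ge1$. Call $\delta\in\mathbb R^m$ \emph{balanced} if $\sum_ip(i)\delta_i=0$ for every polynomial $p$ of degree less than $k$. We have
\[
(S^k\delta)_s=\sum_{i\ge s}\binom{i-s+k-1}{k-1}\delta_i .
\]
For $s\le k$, the binomial coefficient is a polynomial in $i$ of degree $k-1$ which vanishes at $1,\ldots,s-1$ and equals $1$ at $s$. These $k$ polynomials are linearly independent. Hence $\delta$ is balanced if and only if the first $k$ entries of $S^k\delta$ vanish.

Since Vandermonde matrices are non-singular, the balanced vectors supported in a given set of $j\ge k$ indices form a space of dimension $j-k$. For a set $A$ of $k+1$ indices, this space is spanned by the divided difference vector $\gamma^A$, where
\[
\gamma^A_i=\prod_{a\in A\setminus\{i\}}\frac1{i-a}\quad\text{for } i\in A,\qquad \gamma^A_i=0\quad\text{for } i\notin A.
\]
Its entry at $\max A$ is positive and its entry at $\min A$ has sign $(-1)^k$. The following lemma is the classical non-negativity of discrete B-splines~\cite{sch}. We include its short proof.

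\begin{lemma}\label{spline}
The vector $S^k\gamma^A$ is non-negative and vanishes outside $[\min A+k,\ \max A]$.
\end{lemma}

\begin{proof}
We use induction on $\max A-\min A$. Suppose $A=\{s-k,\ldots,s\}$, and let $e_s$ be the $s$th unit vector. Since $s>k$, the vector $S^{-k}e_s$ is balanced. By (\ref{inv}) it is supported in $A$ and equals $1$ at $s$. Thus $S^k\gamma^A$ is a positive multiple of $e_s$.

Otherwise choose an index $j\notin A$ between $\min A$ and $\max A$. Obtain $A'$ from $A\cup\{j\}$ by deleting $\max A$, and $A''$ by deleting $\min A$. The vectors $\gamma^{A'}$ and $\gamma^{A''}$ span the two-dimensional space of balanced vectors supported in $A\cup\{j\}$, so $\gamma^A=\lambda'\gamma^{A'}+\lambda''\gamma^{A''}$. Comparing signs at $\min A$ gives $\lambda'>0$, and at $\max A$ gives $\lambda''>0$. The induction hypothesis for $A'$ and $A''$ completes the proof.
\end{proof}

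From now on $k\ge0$ is arbitrary. Absolute values and inequalities of vectors are componentwise.

\begin{lemma}\label{exchange}
Let $\delta\in\mathbb R^m$ be such that $S^k\delta$ vanishes on $\bar I$. Then there is $\xi\in\mathbb R^m$ such that $S^k\xi$ vanishes on $\bar I$,
\[
|\xi|\le|\delta|\qquad\text{and}\qquad S^k\xi\ge|S^k\delta|.
\]
\end{lemma}

\begin{proof}
For $k=0$ take $\xi=|\delta|$. Let $k\ge1$ and $D=S^k\delta$. Partition $\{1,\ldots,m\}$ into blocks $B=\{s,\ldots,s'-1\}$, where $s<s'$ are consecutive elements of $I\cup\{1,m+1\}$. Let $D^B$ and $\delta^B$ be obtained from $D$ and $\delta$ by setting the entries outside $B$ to zero. The vector $D$ vanishes at $s,\ldots,s+k-1$ and at $s',\ldots,s'+k-1$. Hence (\ref{inv}) gives $S^{-k}D^B=\delta^B$. The first $k$ entries of $D^B$ vanish, so $\delta^B$ is balanced.

Every vector of a linear subspace is a sum of non-zero vectors of minimal support in that subspace, each agreeing with it in sign wherever the summand is non-zero~\cite{rock}. The balanced vectors of minimal support are the multiples of the $\gamma^A$. Decomposing every $\delta^B$ in this way, we obtain
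\[
\delta=\sum_A\lambda_A\gamma^A\qquad\text{with}\qquad|\delta|=\sum_A|\lambda_A|\,|\gamma^A|,
\]
where each $A$ lies within one block. Define
\[
\xi=\sum_A|\lambda_A|\,\gamma^A .
\]
Then $|\xi|\le|\delta|$. By Lemma~\ref{spline} each $S^k\gamma^A$ is non-negative, so
\[
S^k\xi=\sum_A|\lambda_A|S^k\gamma^A\ \ge\ \Big|\sum_A\lambda_AS^k\gamma^A\Big|=|D|.
\]
If $A\subseteq\{s,\ldots,s'-1\}$ for a block, the same lemma shows that $S^k\gamma^A$ is supported in $[s+k,\ s'-1]$. This interval contains no element of $\bar I$. Thus $S^k\xi$ vanishes on $\bar I$.
\end{proof}

Recall that $U\in\mathbb R^N$ \emph{majorizes} $V\in\mathbb R^N$ if they have the same sum and, for each $j$, the $j$ largest entries of $U$ sum to at least as much as those of $V$. We use two standard properties of this transitive relation~\cite{moa}. First, replacing two entries of a vector by two numbers with the same sum and at least the same absolute difference gives a majorizing vector. Second, if $U$ and $U'$ are non-increasing and majorize $V$ and $V'$ respectively, then for every permutation $\rho$,
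\begin{equation}\label{maj}
\sum_{\nu=1}^NV_\nu V'_{\rho(\nu)}\le\sum_{\nu=1}^NU_\nu U'_\nu .
\end{equation}
To see this, sort $V$ and $V'$ using the rearrangement inequality, and then replace them one at a time by $U$ and $U'$ using summation by parts.

\begin{lemma}\label{chain}
For any $x^1,\ldots,x^N\in P(\alpha)$ there are $\hat x^1,\ldots,\hat x^N\in P(\alpha)$ whose cumulative vectors satisfy:
\begin{enumerate}
\item[(a)] $(\hat X^1_s,\ldots,\hat X^N_s)$ majorizes $(X^1_s,\ldots,X^N_s)$ for every $s$;
\item[(b)] $\hat X^1\ge\hat X^2\ge\cdots\ge\hat X^N$.
\end{enumerate}
The same holds for $P'(\beta)$.
\end{lemma}

\begin{proof}
The $N$-tuples of points of $P(\alpha)$ satisfying (a) form a non-empty compact set. Choose one which maximizes
\[
\Phi=\sum_{\nu=1}^N\Big(\sum_{s=1}^m\hat X^\nu_s\Big)^2 .
\]
Suppose that $D=\hat X^\mu-\hat X^\nu$ has both a positive and a negative entry for some $\mu,\nu$. Apply Lemma~\ref{exchange} to $\delta=\hat x^\mu-\hat x^\nu$, and replace $\hat x^\mu$ and $\hat x^\nu$ by
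\[
\tfrac12(\hat x^\mu+\hat x^\nu+\xi)\qquad\text{and}\qquad\tfrac12(\hat x^\mu+\hat x^\nu-\xi).
\]
Since $|\xi|\le|\delta|$, the $i$th coordinate of each new point lies between $\hat x^\mu_i$ and $\hat x^\nu_i$. Since $S^k\xi$ vanishes on $\bar I$, both new points belong to $P(\alpha)$. Their cumulative vectors have the same sum as before, and their difference is $S^k\xi\ge|D|$. So (a) still holds. Moreover,
\[
\sum_s(S^k\xi)_s\ \ge\ \sum_s|D_s|\ >\ \Big|\sum_sD_s\Big|,
\]
so $\Phi$ strictly increases, a contradiction. Hence any two of the $\hat X^\nu$ are comparable, and renumbering gives (b).
\end{proof}

Lemma~\ref{chain} is needed only in the analysis, and the algorithm never computes these points. We now construct the linear programs that it does solve.

For a given $\alpha$, call an integer $X_s$ \emph{admissible} at position $s$ if $0\le X_s\le m^k$, with $X_s=\alpha_s$ when $s\in\bar I$ and $X_s=0$ when $s>m$. Define a layered network $G(\alpha)$ as follows. For $1\le s\le m+1$, the nodes of layer $s$ are the tuples $(X_s,\ldots,X_{s+k-1})$ of admissible values. For $1\le s\le m$, every admissible tuple $(X_s,\ldots,X_{s+k})$ with
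\[
\sum_{a=0}^k(-1)^a\binom kaX_{s+a}\in\{0,1\}
\]
gives an arc from $(X_s,\ldots,X_{s+k-1})$ in layer $s$ to $(X_{s+1},\ldots,X_{s+k})$ in layer $s+1$. We label this arc with the value $X_s$. When $k=0$, each layer is a single node and there may be parallel arcs.

The first and last layers have one node each. By (\ref{inv}), the paths between them correspond exactly to the 0-1 vectors in $P(\alpha)$, and the labels on a path form the cumulative vector. The network has at most $2m(m^k+1)^k$ arcs. Define $G'(\beta)$ for $y$ in the same way.

For a non-negative unit flow $u$ from the first to the last layer of $G(\alpha)$, let $u_s(a)$ be the total flow on the arcs labelled $a$ that leave layer $s$. Define $v_t(b)$ likewise for a unit flow $v$ in $G'(\beta)$. The linear program LP$(\alpha,\beta)$ is
\begin{align*}
\text{Maximize }\ &\sum_{s,t}w_{st}\sum_{a,b}ab\,\pi_{st}(a,b)+\sum_s\bar c_s\sum_aa\,u_s(a)+\sum_t\bar d_t\sum_bb\,v_t(b)\\
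\text{Subject to }\ &u\text{ is a unit flow in }G(\alpha),\quad v\text{ is a unit flow in }G'(\beta),\\
&\sum_b\pi_{st}(a,b)=u_s(a)\quad\text{for all } s,t,a,\\
&\sum_a\pi_{st}(a,b)=v_t(b)\quad\text{for all } s,t,b,\\
&\pi\ge0,
\end{align*}
where $0\le a\le m^k$ and $0\le b\le n^l$. The flows describe probability distributions on the vectors $x$ and on the vectors $y$. The program is a relaxation because it may couple $X_s$ and $Y_t$ differently for each pair $(s,t)$. Let $z(\alpha,\beta)$ be its optimal value, or $-\infty$ if it is infeasible.

\begin{theorem}\label{exact}
$\displaystyle\max_{\alpha,\beta}z(\alpha,\beta)=f^*$.
\end{theorem}

\begin{proof}
An optimal 0-1 solution lies in some $P(\alpha)\times P'(\beta)$. Its two paths, together with $\pi_{st}(X_s,Y_t)=1$, form a feasible solution of LP$(\alpha,\beta)$ of value $f^*$. It remains to show that $z(\alpha,\beta)\le f^*$ whenever the program is feasible.

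Take an optimal vertex $(u,v,\pi)$, and let $N$ be a common denominator of its coordinates. Decompose the integral flows $Nu$ and $Nv$ into $N$ paths each. This gives 0-1 vectors $x^1,\ldots,x^N\in P(\alpha)$ and $y^1,\ldots,y^N\in P'(\beta)$. Exactly $Nu_s(a)$ of the numbers $X^\nu_s$ equal $a$, and exactly $Nv_t(b)$ of the numbers $Y^\nu_t$ equal $b$. These counts are the row and column sums of the non-negative integer matrix $N\pi_{st}$. Hence there is a permutation $\rho_{st}$ such that
\[
\sum_{a,b}ab\,\pi_{st}(a,b)=\frac1N\sum_{\nu=1}^NX_s^\nu\,Y_t^{\rho_{st}(\nu)}.
\]

Apply Lemma~\ref{chain} to both lists, obtaining points $\hat x^\nu$ and $\hat y^\nu$. By (\ref{maj}),
\begin{equation}\label{pair}
\sum_{a,b}ab\,\pi_{st}(a,b)\le\frac1N\sum_{\nu=1}^N\hat X^\nu_s\hat Y^\nu_t\qquad\text{for all }s,t.
\end{equation}
Majorization preserves sums, so $\sum_\nu\hat X^\nu=\sum_\nu X^\nu$ and $\sum_\nu\hat Y^\nu=\sum_\nu Y^\nu$. Thus the linear terms are unchanged. Also, if $s\in\bar I$, then $X^\nu_s=\hat X^\nu_s=\alpha_s$ for all $\nu$, and (\ref{pair}) is an equality. The same is true if $t\in\bar J$. For all other pairs, $w_{st}\ge0$ by (\ref{sign}). We may therefore multiply (\ref{pair}) by $w_{st}$ and sum. By (\ref{obj}) and (\ref{box}),
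\[
z(\alpha,\beta)\le\frac1N\sum_{\nu=1}^Nf(\hat x^\nu,\hat y^\nu)\le f^*.\qedhere
\]
\end{proof}

Theorem~\ref{exact} leads to the following algorithm.

\medskip
\begin{tabular}{lp{13cm}}
\textbf{Step 1:} & Compute $Q^{(k,l)}$ and a minimum negative eliminator $I\cup J$ of it. As noted in~\cite{psk}, this is a bipartite vertex cover problem.\\
\textbf{Step 2:} & Solve LP$(\alpha,\beta)$ for all $\alpha$ and $\beta$. The largest value is $f^*$.\\
\textbf{Step 3:} & For $i=1,\ldots,m$, increase $c_i$ by $1$ and repeat Step 2. If the optimal value rises by exactly $1$, keep the change and set $x_i=1$. Otherwise undo it and set $x_i=0$.\\
\textbf{Step 4:} & Set $y_j=1$ if $d_j+\sum_iq_{ij}x_i>0$, and $y_j=0$ otherwise.
\end{tabular}
\medskip

If a change is kept in Step 3, the new optimal solutions are exactly the previous ones with $x_i=1$. If it is undone, all current optimal solutions have $x_i=0$. So the final $x$ is part of an optimal solution of the original instance, and Step 4 completes it.

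Let $r=|I|+|J|$ and $h=\max\{k,l,1\}$. Since $|\bar I|+|\bar J|\le h(r+2)$, there are at most $(n^h+1)^{h(r+2)}$ pairs $(\alpha,\beta)$. Each program has $n^{O(h^2)}$ variables and constraints, and all entries of its constraint matrix are $0$ or $\pm1$. Tardos' algorithm~\cite{tar} solves a linear program in a number of arithmetic operations polynomial in the size of the constraint matrix alone. We have proved our main result.

\begin{theorem}\label{main}
Suppose that $Q^{(k,l)}$ has a negative eliminator of size $r$, and let $h=\max\{k,l,1\}$. Then BQP01 can be solved with $n^{O(h^2(r+1))}$ arithmetic operations, for arbitrary $c$ and $d$. For fixed $k$, $l$ and $r$ the algorithm is strongly polynomial.
\end{theorem}

In particular, by Remark~\ref{flip}, BQP01 is polynomially solvable if every column of $Q$ is monotone, and also if every column is convex or concave. An example of the latter is $q_{ij}=a_j\|p_i-p'_j\|+b_j$. Here the $p_i$ are equally spaced points on a line in a normed space, while the points $p'_j$ and the numbers $a_j,b_j$ are arbitrary.

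\subsection{Two extensions}

Theorem~\ref{main} can be combined with the two kinds of enumeration used in~\cite{psk}. The resulting class contains every polynomially solvable case of that paper, although without its running times.

\begin{theorem}\label{rank}
Fix $k,l,r$ and $p$. Suppose we are given a set of rows of $Q$ of rank at most $p$, a set of columns of rank at most $p$, and $O(\log n)$ further rows and columns. If deleting all of these leaves a matrix satisfying the hypothesis of Theorem~\ref{main}, then BQP01 can be solved in polynomial time.
\end{theorem}

\begin{proof}
Consider an optimal solution with as many ones as possible. In it, $x_i=1$ if and only if $c_i+(Qy)_i\ge0$, and similarly for $y$. On the given rows of rank at most $p$ we can write $(Qy)_i=a^i\lambda$, with known vectors $a^i$ and an unknown $\lambda\in\mathbb R^p$. The values of $x$ on these rows are thus determined by a face of an arrangement of at most $m$ hyperplanes in $\mathbb R^p$. There are $O(m^p)$ faces, and they can be listed in polynomial time~\cite{eos}. Treat the columns of rank at most $p$ likewise, and try all values of the $O(\log n)$ further variables. Fixing these variables changes only the linear and constant terms of the remaining problem, to which Theorem~\ref{main} applies.
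\end{proof}

The method also applies to QP01, provided that the analogue of (\ref{box}) holds.

\begin{theorem}\label{qp}
For fixed $k$ and $r$, QP01 can be solved in strongly polynomial time if $Q'$ has a non-negative diagonal and its difference matrix of order $(k,k)$ has a negative eliminator of size $r$.
\end{theorem}

\begin{proof}
Replace both $I$ and $J$ by the union of these two index sets. Use LP$(\alpha,\alpha)$ with $Q=Q'$, $c=c'$, $d=0$ and the additional constraint $u=v$. Every 0-1 vector $x$ gives a feasible solution of one such program, with value $x^TQ'x+c'x$. Conversely, in the proof of Theorem~\ref{exact} we may take $y^\nu=x^\nu$ and $\hat y^\nu=\hat x^\nu$. The value of the program is then at most an average of values of $x^TQ'x+c'x$ at points of the unit cube. This function is convex in each variable, so its maximum over the cube is attained at a 0-1 vector. Hence the largest value of these programs is the optimum of QP01, and Step 3 recovers a solution.
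\end{proof}

\section{NP-hard cases}

We first record two simple limits of Theorem~\ref{main}.

\begin{remark}
The running time is quasi-polynomial when $k$, $l$ and $r$ are polylogarithmic in $n$. For any fixed $\varepsilon>0$, the problem becomes NP-hard if $k$ or $r$ may be as large as $n^\varepsilon$. Indeed, the hypothesis is vacuous for $k=m$ or $r=m$, and zero columns can be appended as in~\cite{psk} until $m\le n^\varepsilon$.
\end{remark}

\begin{remark}
Theorem~\ref{rank} allows rows and columns of fixed rank to be attached, but a matrix of fixed rank cannot be added. For any $Q$ and large $M$, the matrix $(q_{ij}+Mi^kj^l)$ is $(k,l)$-convex. So every matrix is the sum of a $(k,l)$-convex matrix and a matrix of rank one.
\end{remark}

A less obvious limit is that orders $(1,0)$ and $(2,0)$ cannot be mixed, even with a common ordering of the rows.

\begin{theorem}\label{hard}
BQP01 is NP-hard for matrices in which every column is monotone or convex.
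\end{theorem}

\begin{proof}
We use the cut version, in which $x^TQy$ is maximized over vectors with entries $\pm1$. An affine change of variables turns it into a BQP01 with cost matrix $4Q$. After optimizing $y$, the objective is the sum of the absolute values of the linear forms in $x$ given by the columns of $Q$.

We reduce from the maximum cut problem in a simple graph on the vertices $1,\ldots,N$. Let $m=8N$. For $i\le4N$ write
\[
x'_i=x_{m+1-i},\qquad A_i=x_1+\cdots+x_i,\qquad B_i=x'_1+\cdots+x'_i.
\]
For a vertex $g$ let $p=4g-3$. Say that $x$ is \emph{consistent at $g$} if, for some $a_g\in\{-1,1\}$,
\[
(x_p,\ldots,x_{p+3})=(x'_p,\ldots,x'_{p+3})=(a_g,-a_g,-a_g,a_g).
\]
To $g$ we assign seven linear forms. The first four are
\[
\sum_{i\le p}(p+1-i)(x_i+x'_i),\qquad A_{p+1}-2B_p,\qquad A_{p+2}-B_p,\qquad A_{p+3}+2A_p.
\]
The other three are obtained from the second, third and fourth by interchanging $A$ and $B$. The coefficient sequence of the first form is convex, and those of the other six are monotone. Number all these forms $F_1,\ldots,F_{7N}$, taking the vertices in increasing order and the forms of each vertex in the order listed.

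Suppose that $x$ is consistent at all vertices before $g$. The vector $(1,-1,-1,1)$ is orthogonal to every arithmetic progression, so these vertices contribute nothing to the forms of $g$. The first form equals $x_p+x'_p$. It has absolute value $2$ if $x_p=x'_p$, and is $0$ otherwise. In the former case call the common value $a_g$. As long as the preceding forms have absolute value $2$, the next three equal, in turn,
\[
x_{p+1}-a_g,\qquad x_{p+2}-a_g,\qquad x_{p+3}+a_g.
\]
The last three behave in the same way with $x'$ in place of $x$. It follows that $|F_j(x)|=2$ for all $j$ if and only if $x$ is consistent at every vertex. Otherwise, the first form with $|F_j(x)|\ne2$ has value $0$.

For each edge $\{g,g'\}$ with $g<g'$, take the further form $A_{4g-3}+A_{4g'-1}$. Its coefficient sequence is monotone, and it equals $a_g-a_{g'}$ when $x$ is consistent everywhere. There are at most $8N^2$ forms in all, each bounded in absolute value by $32N^2$. Let $M=256N^4$. The columns of $Q$ are the coefficient vectors of the edge forms and of the forms $M^{7N+1-j}F_j$.

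Put $C=2\sum_{j=1}^{7N}M^{7N+1-j}$. If $x$ is consistent everywhere, its objective value is $C$ plus twice the size of the cut defined by $(a_1,\ldots,a_N)$. Every cut arises in this way. For any other $x$, let $F_j$ be the first form with $|F_j(x)|\neq2$. The objective value is then at most
\[
2\sum_{i<j}M^{7N+1-i}+256N^4M^{7N-j}<C.
\]
Thus an optimal solution yields a maximum cut. The entries of $Q$ have $O(N\log N)$ bits, so the reduction is polynomial.
\end{proof}

\section{Conclusion}

BQP01 is strongly polynomially solvable whenever a difference matrix of $Q$ of fixed order has a negative eliminator of fixed size. This places the non-negative, rank one and additively decomposable cases in one family, together with Monge matrices and matrices with monotone or convex columns. Allowing monotone and convex columns together makes the problem NP-hard.

Several questions remain open. Our linear programs are large, and we do not know a combinatorial algorithm for order two or higher. At these orders we assume that the orderings of the rows and columns are given. We also rely on equal spacing to keep the cumulative variables polynomially bounded. It would be interesting to determine the complexity of BQP01 when $q_{ij}=g_j(t_i)$ for convex functions $g_j$ and arbitrary rational numbers $t_i$.

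\begin{thebibliography}{99}
\bibitem{an} N. Alon and A. Naor, Approximating the cut-norm via Grothendieck's inequality, \emph{SIAM J. Comput.} 35 (2006) 787--803.
\bibitem{bkr} R. E. Burkard, B. Klinz and R. Rudolf, Perspectives of Monge properties in optimization, \emph{Discrete Appl. Math.} 70 (1996) 95--161.
\bibitem{cdw} E. \c{C}ela, V. G. Deineko and G. J. Woeginger, Well-solvable cases of the QAP with block-structured matrices, \emph{Discrete Appl. Math.} 186 (2015) 56--65.
\bibitem{dp} A. Del Pia, Factorized binary polynomial optimization, arXiv:2407.03936.
\bibitem{eos} H. Edelsbrunner, J. O'Rourke and R. Seidel, Constructing arrangements of lines and hyperplanes with applications, \emph{SIAM J. Comput.} 15 (1986) 341--363.
\bibitem{gv} N. Gillis and S. A. Vavasis, On the complexity of robust PCA and $\ell_1$-norm low-rank matrix approximation, \emph{Math. Oper. Res.} 43 (2018) 1072--1084.
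\bibitem{hcr} M. Hlad\'ik, M. \v{C}ern\'y and M. Rada, A new polynomially solvable class of quadratic optimization problems with box constraints, \emph{Optim. Lett.} 15 (2021) 2331--2341.
\bibitem{ish} H. Ishikawa, Exact optimization for Markov random fields with convex priors, \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 25 (2003) 1333--1336.
\bibitem{ks} S. Karlin and W. J. Studden, \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}, Interscience, 1966.
\bibitem{kls} M. Karpinski, A. Lingas and D. Sledneu, Optimal cuts and partitions in tree metrics in polynomial time, \emph{Inform. Process. Lett.} 113 (2013) 447--451.
\bibitem{ktz} V. Kolmogorov, J. Thapper and S. \v{Z}ivn\'y, The power of linear programming for general-valued CSPs, \emph{SIAM J. Comput.} 44 (2015) 1--36.
\bibitem{moa} A. W. Marshall, I. Olkin and B. C. Arnold, \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed., Springer, 2011.
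\bibitem{prw} U. Pferschy, R. Rudolf and G. J. Woeginger, Monge matrices make maximization manageable, \emph{Oper. Res. Lett.} 16 (1994) 245--254.
\bibitem{pr} J.-C. Picard and H. D. Ratliff, Minimum cuts and related problems, \emph{Networks} 5 (1975) 357--370.
\bibitem{pop} T. Popoviciu, Sur quelques propri\'et\'es des fonctions d'une ou de deux variables r\'eelles, \emph{Mathematica (Cluj)} 8 (1934) 1--85.
\bibitem{book} A. P. Punnen (ed.), \emph{The Quadratic Unconstrained Binary Optimization Problem}, Springer, 2022.
\bibitem{psk} A. P. Punnen, P. Sripratak and D. Karapetyan, The bipartite unconstrained 0-1 quadratic programming problem: polynomially solvable cases, \emph{Discrete Appl. Math.} 193 (2015) 1--10; arXiv:1212.3736.
\bibitem{rock} R. T. Rockafellar, The elementary vectors of a subspace of $R^N$, in \emph{Combinatorial Mathematics and Its Applications}, University of North Carolina Press, 1969, 104--127.
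\bibitem{sf} D. Schlesinger and B. Flach, Transforming an arbitrary minsum problem into a binary one, Technical Report TUD-FI06-01, TU Dresden, 2006.
\bibitem{sch} L. L. Schumaker, \emph{Spline Functions: Basic Theory}, 3rd ed., Cambridge University Press, 2007.
\bibitem{tar} \'E. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs, \emph{Oper. Res.} 34 (1986) 250--256.
\end{thebibliography}

\end{document}
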